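\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\fp}{\mathfrak p}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{The end of the de Almeida--Thouless line in finite mixed $p$-spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study mixed $p$-spin glasses with $N$ Ising spins in a strong uniform field $h$ that may grow with $N$. Normalize the mixture by $\xi''(1)=1$ and put $v=\xi'(1)$. We show that the system behaves as a glass of effective size $n=Ne^{-h^2/v}/(2\pi v)$, so that the glass disappears sharply at $h^2=v\log N$. With high probability the energy has exactly one local maximum if $n\to0$, and $e^{\Theta(n)}$ local maxima if $n\to\infty$ and $h$ exceeds a constant. When $n$ has a positive finite limit, the landscape converges to a Poisson spin glass that does not depend on the mixture and obeys exact identities. When $h,n\to\infty$, however slowly, and the temperature is $O(e^{-h^2/2v})$, the Parisi formula remains correct on the scale of its replica symmetry breaking term. On this scale the de Almeida--Thouless line is the boundary of validity of the replica symmetric formula. Finally, for $h$ above a constant, the exact ground state can be found with high probability in $N^{O(1)}e^{O(n)}$ steps.
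\end{abstract}
\maketitle

\section{Introduction}

Fix a model $\xi(t)=\sum_{p\ge2}\beta_p^2t^p$ with radius of convergence greater than one. We choose the unit of energy so that $\xi''(1)=1$, and write $v=\xi'(1)$. The Hamiltonian on $\{-1,1\}^N$ is
\[
H(\sigma)=H'(\sigma)+h\sum_i\sigma_i,\qquad \E H'(\sigma)H'(\tau)=N\xi(\sigma\cdot\tau/N),
\]
where $H'$ is a centered Gaussian process. Let $\sigma^S$ be $\sigma$ with the spins in $S$ flipped. We call $\sigma$ a \emph{local maximum} if $H(\sigma)>H(\sigma^{\{i\}})$ for every $i$. Let $\cN$ be the number of local maxima and $\sigma^*$ a ground state, that is, a maximizer of $H$. The free energy is
\[
F_N=\beta^{-1}\E\log\sum_\sigma e^{\beta H(\sigma)},\qquad\text{with } F_N=\E\max H \text{ for }\beta=\infty .
\]

For a non-increasing step function $\mu:[0,\infty)\to[0,1]$ of compact support, let $u$ solve the Parisi PDE, written in reversed time:
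\[
u_t=\tfrac12\big(u_{xx}+\mu(t)u_x^2\big),\qquad u(0,x)=\log\cosh x .
\]
Define $q(t)$ by $\beta^2(v-\xi'(q(t)))=t$. The Parisi formula \cite{TalPF,Pan} says that for fixed $\beta$ and $h$,
\begin{equation}\label{eq:parisi}
\frac{F_N}N\to\cP(\beta,h)=\inf_\mu\cP(\mu),\qquad
\cP(\mu)=\frac1\beta\Big(\log2+u(\beta^2v,\beta h)-\frac12\int_0^{\beta^2v}\mu(t)q(t)\,dt\Big).
\end{equation}
The replica symmetric (RS) value $\cP_{RS}(\beta,h)$ is the infimum over $\mu=\one_{[0,t_0]}$. At $\beta=\infty$ both values are defined as limits.

Jagannath and Tobasco \cite{JT} proved that at low temperature, and for fields bounded away from zero, the RS phase of every model is bounded by the de Almeida--Thouless (AT) line $\alpha(\beta,h)=1$. Here, with $Z$ a standard Gaussian,
\[
\alpha(\beta,h)=\min\Big\{\beta^2\xi''(q)\,\E\sech^4\beta\big(h+\sqrt{\xi'(q)}Z\big)\ :\ q=\E\tanh^2\beta\big(h+\sqrt{\xi'(q)}Z\big)\Big\}.
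\]
(The field in \cite{JT} is our $\beta h$.) This line never meets the zero temperature axis: at $N=\infty$, no field is strong enough to destroy the glass. In a finite system a strong enough field aligns all the spins, so the line has to end. We determine where it ends, how far the Parisi solution stays valid, and what replaces that solution at the endpoint.

\subsection{Statement of main results}
Let $h=h_N$ and put
\[
\eps=\frac{e^{-h^2/2v}}{\sqrt{2\pi v}},\qquad n=N\eps^2,\qquad\rho=\sqrt n .
\]
We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''.

\begin{theorem}\label{thm:count}
For every model there are $h_0,c,C>0$ such that the following holds for every sequence $h_N\ge h_0$.
\begin{enumerate}
\item If $n\to0$, then $\cN=1$ w.h.p.
\item If $n\to\infty$, then w.h.p.\ $e^{cn}\le\cN\le e^{Cn}$, and any two local maxima differ in at most $Cn$ spins.
\end{enumerate}
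\end{theorem}

\begin{remark}
Part (2) includes fixed $h\ge h_0$. In that case it says that the quenched complexity $N^{-1}\log\cN$ has exact order $e^{-h^2/v}$. We do not prove that $n^{-1}\log\cN$ converges.
\end{remark}

To describe the window between the two regimes, define the rescaled cost of flipping $S$,
\[
c_\sigma(S)=\frac{\sqrt N}2\big(H(\sigma)-H(\sigma^S)\big),\qquad x_i=x_i(\sigma)=c_\sigma(\{i\}),\qquad x(S)=\sum_{i\in S}x_i .
\]
The limit object is the following \emph{Poisson spin glass}. Under $P_\lambda$, let $x_1<x_2<\dots$ be a Poisson process of intensity $2\lambda$ on $(0,\infty)$, and let $(\gamma_{ij})_{i<j}$ be independent standard Gaussians, independent of this process. For finite $S\subset\mathbb N$ put
\[
c(S)=\sum_{i\in S}x_i-2\sum_{i<j\in S}\gamma_{ij}.
\]
Call $c$ \emph{stable} if $c(S)>0$ for all $S\ne\emptyset$, and let $P^*_\lambda$ be $P_\lambda$ conditioned on stability. Let $\cN_\infty$ be the number of finite $S$ with $c(S\triangle\{i\})>c(S)$ for all $i$.

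\begin{theorem}\label{thm:window}
Let $0<\lambda<\infty$.
\begin{enumerate}
\item $P_\lambda(c\text{ is stable})=e^{-2\lambda^2}$.
\item Take any model with $\rho\to\lambda$, and label the spins in increasing order of $x_i(\sigma^*)$. Then $(c_{\sigma^*},\cN)$ converges, in the sense of finite dimensional distributions, to $(c,\cN_\infty)$ under $P_\lambda^*$.
\item Under $P^*_\lambda$, the mean of $\cN_\infty$ is $e^{2\lambda^2}$, the probability of $\cN_\infty=1$ lies in $(0,1)$, and $\inf_{S\neq\emptyset}c(S)/|S|$ is exponential with rate $2\lambda$.
\end{enumerate}
\end{theorem}

Our third result concerns thermodynamics. Let $f_\beta(x)=\beta^{-1}\log2\cosh\beta x$ and $f_\infty(x)=|x|$. For $0<a<\infty$ set
\[
\fp(a)=\frac1{2a^3}\sup_\mu\int_0^\infty\mu(t)\Big(a\int_\R\big(1-u_x(t,x)^2\big)dx-t\Big)dt .
\]
This function does not depend on the model.

\begin{theorem}\label{thm:free}
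The function $\fp$ is finite, and $\fp(\infty)=\lim_{a\to\infty}\fp(a)$ exists in $(0,\infty)$. Take any model and any sequences $h_N$ and $\beta_N\in(0,\infty]$ such that $h\to\infty$, $n\to\infty$ and $\beta\eps\to a\in(0,\infty]$. Then
\begin{align}
F_N&=N\E f_\beta(h+\sqrt vZ)-(\fp(a)+o(1))N\eps^3\label{eq:F1}\\
&=N\cP(\beta,h)+o(N\eps^3)\label{eq:F2}\\
&=N\cP_{RS}(\beta,h)-\big(\fp(a)-1/a+o(1)\big)N\eps^3.\label{eq:F3}
\end{align}
We have $\fp(a)=1/a$ for $a\le3/4$ and $\fp(a)>1/a$ for $a>3/4$. If $a<\infty$, then $\alpha(\beta,h)\to4a/3$.
\end{theorem}

Thus the RS formula is accurate to $o(N\eps^3)$ exactly on the stable side of the AT line. This holds all along the part of the line where $N^{-1/2}\ll1/\beta\ll1$.

\begin{remark}
The error in \eqref{eq:F2} is for the total free energy, and $N\eps^3=n^{3/2}N^{-1/2}$ can be nearly as small as $N^{-1/2}$. The hypothesis $n\to\infty$ cannot be dropped: \eqref{eq:F1} fails if $n$ tends to a positive constant smaller than $1/\fp(a)$. See Remark \ref{rem:fail}.
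\end{remark}

\begin{theorem}\label{thm:alg}
For every model there are $h_0,C$ and an algorithm that, for any $h_N\ge h_0$, w.h.p.\ lists all local maxima using at most $N^Ce^{Cn}$ evaluations of $H$ and arithmetic operations. In particular it finds the exact ground state.
\end{theorem}

\subsubsection{The Sherrington--Kirkpatrick model}
For the SK model $\xi(t)=t^2/2$ we have $n=Ne^{-h^2}/2\pi$. The landscape is trivial when $h^2-\log N\to+\infty$, and the number of local maxima diverges when $h\geq h_0$ and $h^2-\log N\to-\infty$. The exact ground state can be found w.h.p.\ in polynomial time once $h^2\ge\log N-\log\log N$. If $h\to\infty$ and $h^2-\log N\to-\infty$, then
\[
\E\max H=N\E|h+Z|-(\fp(\infty)+o(1))(2\pi)^{-3/2}Ne^{-3h^2/2}.
\]

\subsection{Outline of the proofs}

\subsubsection{The effective size}
Local fields have density $\eps$ near zero. Flipping $k$ spins moves the other fields by about $\sqrt{k/N}$, which reverses about $N\eps\sqrt{k/N}=\sqrt{nk}$ of them. The two numbers balance at $k=n$. In Section \ref{sec:gauss} we turn this into a first moment estimate that is used throughout.

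\subsubsection{The translation argument}
For the lower bound on $\cN$ we translate the disorder so as to weaken the ground state. This multiplies the Gaussian density by $e^{cn}$, so the map must be exponentially many-to-one. If the translation leaves the softest spins alone, then the ground state of one preimage is a local maximum for every other preimage with the same soft spins. It remains to show that ground states have few soft spins. See Section \ref{sec:trans}.

\subsubsection{The critical window}
Seen from a typical local maximum, the landscape converges to $P_\lambda$, and the mean number of local maxima tends to $e^{2\lambda^2}$. Exactly one of them is the ground state, which gives the stability formula. See Section \ref{sec:window}.

\subsubsection{The freezing argument}
Guerra's bound gives one half of \eqref{eq:F1}. For the other half, superadditivity reduces the problem to the critical window with $\lambda$ large. By universality we may then replace our model with an SK model in a very broad random field. In that model we freeze spins one at a time until the usual Parisi formula applies. See Section \ref{sec:free}.

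\section{Background and relation to earlier work}

The line of de Almeida and Thouless \cite{AT} is now known to be the RS boundary of the SK model at every positive field \cite{Ton,Lop1}, and beyond it the Parisi measure is supported on an interval \cite{Lop2}. For general mixtures the corresponding conjecture of \cite{JT} is false \cite{MS}, although it holds at low temperature as recalled above. These results take $N\to\infty$ at fixed $(\beta,h)$. Rates of convergence for the SK model are studied in \cite{AL}, and mixing of Glauber dynamics in a strong field in \cite{BER}.

We take from \cite{JT} the idea of moving along level sets of $\alpha$, on which Gaussian fields become flat. In the physics literature the low temperature end of the AT line is discussed in \cite{CRT}.

The mean number of local maxima of the SK model was computed in \cite{TE,BM} at zero field, rigorously in \cite{ADLO}, and by Dean \cite{Dean} in a field. We use the reduction of this mean to a single Gaussian integral that underlies these computations. For spherical models a finite field already makes the landscape trivial \cite{FLD,BCNS}. Theorems \ref{thm:count} and \ref{thm:window} give the Ising counterpart of that transition, which occurs only at a diverging field.

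The principle that stability forces a shortage of small local fields goes back to \cite{TAP,PP}; Pankov \cite{Pankov} gives precise predictions. Proposition \ref{prop:soft} is a weak rigorous form of it. One step of its proof adapts the sampling argument of Bollob\'as and Scott \cite{BS} that relates positive and negative discrepancy.

Sections \ref{sec:gauss}--\ref{sec:window} use no results from spin glass theory. Section \ref{sec:free} uses the following.
\begin{itemize}
\item The formula \eqref{eq:parisi}, and its version for the SK model with i.i.d.\ bounded fields, in which $u(\beta^2v,\beta h)$ is averaged over the field \cite[Ch.~14]{TalBook}.
\item The bounds $F_N\le N\cP(\mu)$ \cite{Gue} and $F_{N+N'}\ge F_N+F_{N'}$ \cite{GT}. Their proofs apply to sums over restricted sets of configurations (product sets in the second case), provided $\xi$ is convex on an interval containing $[0,1]$ and all overlaps that occur.
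\item \cite[Theorem 1.9]{JT}: if $\beta$ is large enough, $\beta h\ge1$ and $\alpha(\beta,h)\le1$, then $\cP=\cP_{RS}$.
\end{itemize}

\section{Gaussian estimates at a local maximum}\label{sec:gauss}

In this section and Section \ref{sec:window} we allow an additional Gaussian random field of variance $s=s_N\ge0$. The covariance is then $N(\xi(R)+sR)$, with $R$ the overlap, and we put $v=\xi'(1)+s$ in the definition of $\eps$. Constants $c,C$ depend only on $\xi$. Throughout, $N$ is large and
\[
\vartheta=(v+h\sqrt v)^{-1}
\]
is smaller than a suitable constant. This holds if $h\ge h_0$, and $\vartheta\to0$ whenever $\eps\to0$.

\subsection{Coordinates}
Put $\bar h=\sqrt Nh$ and $\sigma_U=\prod_{i\in U}\sigma_i$. We can write
\[
\sqrt NH(\sigma)=\bar h\sum_i\sigma_i+\sum_{U\subset[N]}g_U\sigma_U ,
\]
where the $g_U$ are independent centered Gaussians. Their variances $\nu_U$ are determined by $\sum_U\nu_U\sigma_U=N^2(\xi(R)+sR)$ with $R=\sum_i\sigma_i/N$. Let $\kappa_j=\sum_{U\supset J}\nu_U$ for $|J|=j$. Taking discrete derivatives at $\sigma=(1,\dots,1)$ gives
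\begin{equation}\label{eq:kappa}
\kappa_1=Nv-1+O(N^{-1}),\quad\kappa_2=1+O(N^{-1}),\quad\kappa_3=O(N^{-1}),\quad\kappa_4=O(N^{-2}).
\end{equation}
In these coordinates
\begin{equation}\label{eq:cost}
c_\sigma(S)=\bar h\sum_{i\in S}\sigma_i+\sum_{|U\cap S|\text{ odd}}g_U\sigma_U .
\end{equation}
Almost surely $H(\sigma)\ne H(\tau)$ for all $\tau\ne\pm\sigma$. Hence there are at most two ground states, and each is a local maximum.

For fixed $\sigma$, the vector $(x_i)$ has the law of
\begin{equation}\label{eq:rep}
x_i=\bar h\sigma_i+\sqrt VZ_i+\zeta,\qquad V=\kappa_1-\kappa_2,
\end{equation}
with independent $Z_i\sim N(0,1)$ and $\zeta\sim N(0,\kappa_2)$. Let $\varphi_V$ be the $N(0,V)$ density and $\pi(y)=\varphi_V(y-\bar h)+\varphi_V(y+\bar h)$. Since $\pi$ is even and $\int_0^\infty\pi=1$, summing over $\sigma$ gives
\begin{equation}\label{eq:mean}
\E\cN=\E\Big(1+\int_0^\zeta\pi\Big)^N .
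\end{equation}

\begin{lemma}\label{lem:dens}
For all $y$, we have $N\pi(y)\le4\rho+C\vartheta|y|$. The same holds with $V$ replaced by $Nv$.
\end{lemma}
\begin{proof}
Let $\hat h=\bar h/\sqrt V$ and $z=|y|/\sqrt V$. Then $\pi(y)\le\pi(0)\cosh(\hat hz)$, and $N\pi(0)\le(2+o(1))\rho$ because $Nv-3\le V\le Nv$. This settles the case $\hat hz\le1$. Otherwise $N\pi(y)/|y|\le(2N/V)\varphi_1(z-\hat h)/z$, and it suffices to show $\varphi_1(z-\hat h)/z\le C/(1+\hat h)$. This is clear if $\hat h\le1$ or $z\ge\hat h/2$. In the remaining case the ratio is at most $\hat h\varphi_1(\hat h/2)$.
\end{proof}

\subsection{The first moment estimate}
Let $|S|=k$ and $r>0$. Consider $W=\sum_U\omega_Ug_U\sigma_U$, where the deterministic coefficients $\omega_U$ do not depend on $\sigma$. Call $W$ \emph{admissible} for $(S,r)$ if
\[
\Var W\le100kr^2,\qquad|\Cov(W,x_i)|\le100r^2\quad\text{for all }i .
\]
A sufficient condition is
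\begin{equation}\label{eq:adm}
k\le r^2\quad\text{and}\quad|\omega_U|\le4j\,\one\{j\ge2\},\quad j=|U\cap S| .
\end{equation}
Indeed, for $j\ge2$ we have $j^2\le4\binom j2$ and $j\le2(j-1)$. So \eqref{eq:adm} gives $\Var W\le32k^2\kappa_2$ and $|\Cov(W,x_i)|\le8k\kappa_2$. Call $\sigma$ an \emph{$r$-maximum} if $x_i(\sigma)\ge-r$ for all $i$.

\begin{lemma}\label{lem:master}
If $W$ is admissible for $(S,r)$, then
\[
\binom Nk\sum_\sigma\E\Big[\one\{\sigma\text{ is an }r\text{-maximum}\}\,e^{-(x(S)+W)/r}\Big]\le C\exp\big(C(n+\rho r+\vartheta r^2)-4k\big).
\]
\end{lemma}
\begin{proof}
Tilting by $e^{-W/r}$ produces a factor of at most $e^{50k}$ and shifts each $x_i$ by some $s_i$ with $|s_i|\le100r$. Given $\zeta$ in \eqref{eq:rep}, the sum over $\sigma$ factorizes. Put $L=101r+|\zeta|$ and $B=C(\rho L+\vartheta L^2)$. By Lemma \ref{lem:dens}, the factors for $i\notin S$ and for $i\in S$ are, respectively,
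\[
\int_{-r}^\infty\pi(y-s_i-\zeta)\,dy\le1+\frac BN,\qquad\int_{-r}^\infty e^{-y/r}\pi(y-s_i-\zeta)\,dy\le\frac BN .
\]
So the left side is at most $\E[e^B(e^{50}B)^k/k!]\le e^{-4k}\E e^{CB}$. For small $\vartheta$ we have $\E e^{C(\rho|\zeta|+\vartheta\zeta^2)}\le Ce^{C'n}$, and the claim follows.
\end{proof}

Since $\vartheta$ is small, there is $C_1\ge1$ such that the term $C(n+\rho r+\vartheta r^2)$ in the lemma is at most $(C_1n+r^2)/2$.

\subsection{Localization}
For $T\subset S$ and $\tau=\sigma^T$ define
\[
Y_{S,T}=\sum_{i\in S}\sigma_i\tau_i\,x_i(\tau).
\]
In $Y_{S,T}-x(S)$ the field cancels, and so do the terms with $|U\cap S|=1$. Thus $2(Y_{S,T}-x(S))$ satisfies the coefficient bound in \eqref{eq:adm}. So does $2(c_\sigma(S)-x(S))$. We write $\sigma\triangle\tau$ for the set of spins where $\sigma$ and $\tau$ differ.

\begin{lemma}\label{lem:loc}
Let $r^2\ge\max(1,C_1n)$. With probability at least $1-Ce^{-r^2}$, every $r$-maximum $\sigma$ has the following properties, in which $x_i=x_i(\sigma)$.
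\begin{enumerate}
\item[(a)] $\prod_i(1+e^{-x_i/r})\le e^{2r^2}$.
\item[(b)] Let $\tau$ be an $r$-maximum, let $x_i(\tau)\le r$ for $i\in A$, and put $S=A\cup(\sigma\triangle\tau)$. Then $|S|<r^2$ and $x(S)\le4r^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), sum Lemma \ref{lem:master} over $k$ with $W=0$ and use Markov's inequality.

In (b), put $T=\sigma\triangle\tau$. The hypotheses give $Y_{S,T}\le r|S|$. For $k\ge r^2$, apply Lemma \ref{lem:master} with $\sqrt k$ in place of $r$ and $W=Y_{S,T}-x(S)$. The expected number of such triples $(\sigma,S,T)$ with $|S|=k$ is at most $2^ke^k\cdot Ce^{-3k}\le Ce^{-k}$.

For $k<r^2$ take $W=2(Y_{S,T}-x(S))$. If $x(S)>4r^3$, then $x(S)+W=2Y_{S,T}-x(S)\le-2r^3$. The expected number of these triples is therefore at most $\sum_k2^ke^{-2r^2}Ce^{r^2-4k}\le Ce^{-r^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}, except for the lower bound]
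If $n\to0$, then \eqref{eq:mean} and Lemma \ref{lem:dens} give $\E\cN\le\E e^{4\rho|\zeta|+C\vartheta\zeta^2}\to1$. As $\cN\ge1$, part (1) follows. In general the same bound gives $\E\cN\le Ce^{Cn}$. The bound on distances is Lemma \ref{lem:loc}(b) with $r^2=C_1n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Let $r^2=C_1n+\log N$. Start from $(1,\dots,1)$, and flip a spin with $x_i<-1$ for as long as there is one. Each flip gains at least $2/\sqrt N$. The total gain is at most $2\max|H'|$, which is $O(N)$ w.h.p. So after $O(N^{3/2})$ flips we reach an $r$-maximum $\sigma$.

By Lemma \ref{lem:loc}(b), every local maximum equals $\sigma^S$ for some $S$ with $\sum_{i\in S}(x_i)_+\le5r^3$. By (a), there are at most $e^{7r^2}$ such sets. This family is closed under taking subsets, so a depth-first search lists it at polynomial cost per member.
\end{proof}

\section{The translation argument}\label{sec:trans}

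Here we prove the lower bound in Theorem \ref{thm:count}. Thus $s=0$, $h\ge h_0$ and $n\to\infty$. We first fix a small $\eta>0$, and then take $h_0$ large depending on $\eta$. The constants $c,C$ do not depend on $\eta$. Put $w=\eta\rho$, and let $m$ be the even integer closest to $\eta^{3/2}n$.

\begin{lemma}\label{lem:CM}
Let $(B_\iota)$ be finitely many events and $(L_\iota)$ linear functions of $g$. Let $T_\iota$ be the translation $g_U\mapsto g_U-\Cov(g_U,L_\iota)$. Suppose that $L_\iota-\frac12\Var L_\iota\ge\Lambda$ on $B_\iota$, and that almost every point lies in at most $M$ of the sets $T_\iota B_\iota$. Then $\sum_\iota\Prob(B_\iota)\le Me^{-\Lambda}$.
\end{lemma}
\begin{proof}
Sum the Cameron--Martin formula $\Prob(T_\iota B_\iota)=\E[\one_{B_\iota}e^{L_\iota-\Var L_\iota/2}]$ over $\iota$.
\end{proof}

\subsection{Ground states have few soft spins}
For a configuration $\sigma$ define
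\begin{equation}\label{eq:quad}
\gamma_{ij}=\sum_{U\ni i,j}g_U\sigma_U,\qquad G(S)=\sum_{i<j\in S}\gamma_{ij},\qquad c_\sigma(S)=x(S)-2G(S)+\mathcal R(S).
\end{equation}
With $j=|U\cap S|$, the coefficient of $g_U\sigma_U$ in the remainder $\mathcal R(S)$ is $\one\{j\text{ odd}\}+j(j-2)$. It vanishes for $j\le2$ and lies in $[0,j^2]$. For $|S|=k$, \eqref{eq:kappa} therefore gives
\begin{equation}\label{eq:RG}
\Var\mathcal R(S)\le\frac{Ck^3}N,\quad|\Cov(\mathcal R(S),x_i)|\le\frac{Ck^2}N,\quad\Var G(S)\le Ck^2,\quad0\le\Cov(G(S),x_i)\le Ck .
\end{equation}

\begin{proposition}\label{prop:soft}
W.h.p., fewer than $m$ spins satisfy $x_i(\sigma^*)\le w$.
\end{proposition}
\begin{proof}
\emph{Step 1: properties of all local maxima.} Let $I(\sigma)=\{i:x_i(\sigma)\le\rho\}$. We claim that w.h.p.\ every local maximum $\sigma$ satisfies:
\begin{enumerate}
\item[(i)] $|I(\sigma)|\le Cn$;
\item[(ii)] $|\mathcal R(S)|\le\eta^4\rho^3$ for all $S\subset I(\sigma)$ with $|S|\le m$;
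\item[(iii)] for all disjoint $A_1,A_2\subset I(\sigma)$ of size $m/2$, at least half of the pairs $(i,j)\in A_2\times A_1$ have $|\gamma_{ij}|\ge1/20$.
\end{enumerate}
Lemma \ref{lem:loc}(a) gives (i). By \eqref{eq:RG}, $W=\pm\eta^{-5}\mathcal R(S)$ is admissible for $(S,\rho)$ once $n/N=\eps^2$ is small. So (ii) fails with probability at most $C\exp(Cn+m-n/\eta)$, which tends to zero for small $\eta$.

For (iii), fix $\sigma,A_1,A_2$. By \eqref{eq:kappa}, the covariance matrix of $(\gamma_{ij})_{i\in A_2,j\in A_1}$ is within $O(m/N)$ of the identity in operator norm. Its matrix of covariances with $(x_l)_{l\le N}$ has row sums $O(1)$ and column sums $O(m)$, hence squared norm $O(m)$. The covariance matrix of $(x_l)$ is at least $V$ times the identity. So the conditional covariance of $(\gamma_{ij})$ given $(x_l)$ is at least half the identity. Whatever the conditional mean, the conditional probability of failure is then at most
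\[
2^{m^2/4}(10\sqrt\pi)^{-m^2/8}\le e^{-m^2/8}.
\]
By Lemma \ref{lem:master}, the expected number of triples to be considered is at most $Ce^{Cn}$. Since $m^2/n\to\infty$, (iii) follows.

\emph{Step 2: many soft spins force a very negative block.} Let $\sigma$ be a ground state satisfying (i)--(iii), and suppose that $x_i\le w$ on a set $A$ of size $m$. Since $c_\sigma\ge0$,
\begin{equation}\label{eq:stab}
G(S)\le\tfrac12\big(w|S|+\eta^4\rho^3\big)\le wm\qquad\text{for }S\subset A.
\end{equation}
Let $D=\max_{S\subset A}|G(S)|$, and split $A$ into halves $A_1,A_2$. Let $0<p<1/16$ with $pm\geq1$. Form $X$ by keeping each element of $A_1$ independently with probability $p$. Put $y_i=\sum_{j\in X}\gamma_{ij}$ for $i\in A_2$. Form $X'$ by keeping each element of $\{i\in A_2:y_i>0\}$ independently with probability $p$. Write $\mathsf E$ for the average over these choices.

By (iii), at least a third of the $i\in A_2$ have $|\gamma_{ij}|\ge1/20$ for at least $m/8$ indices $j\in A_1$. For these $i$, symmetrization and Khintchine's inequality give $\mathsf E|y_i|\ge c\sqrt{pm}$. Also $\sum_i\mathsf Ey_i=p(G(A)-G(A_1)-G(A_2))\ge-3pD$. Hence, for some absolute $c_1\in(0,1)$,
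\[
\mathsf E\,G(X\cup X')\ge-2p^2D+p\sum_{i\in A_2}\mathsf E(y_i)_+\ge c_1(pm)^{3/2}-4p^2D .
\]
Choose $p=w^2/(c_1^2m)$, which is of order $\eta^{1/2}$. Then $c_1(pm)^{3/2}=wpm$. By \eqref{eq:stab}, the left side is at most $\frac34wpm$. Thus $D\ge wm/(16p)>wm$. By \eqref{eq:stab} again, $D$ is attained at a negative value of $G$. So some $S\subset A$ satisfies
\begin{equation}\label{eq:neg}
G(S)\le-c_1^2m^2/(16w).
\end{equation}

\emph{Step 3: such a block is unlikely.} For $|S|\le m$, let $B_{\sigma,S}$ be the event that $\sigma$ is a ground state, that $x_i\le w$ on $S$, and that (i) and \eqref{eq:neg} hold. Take $L_{\sigma,S}=-(c_2/w)G(S)$ with $c_2>0$ a small constant. By \eqref{eq:RG}, on this event $L_{\sigma,S}-\frac12\Var L_{\sigma,S}\ge cm^2/w^2\ge c'\eta n$.

The associated translation does not decrease any $g_U\sigma_U$. By \eqref{eq:cost}, $\sigma$ remains a ground state and $I(\sigma)$ does not grow. Each $x_i$ increases by at most $Cm/w\le C'\eta^{1/2}\rho$, so we still have $S\subset I(\sigma)$. A translated point is therefore compatible with at most two $\sigma$, and for each of them with at most $(Cn/m)^m$ sets $S$. Lemma \ref{lem:CM} gives
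\[
\sum_{\sigma,S}\Prob(B_{\sigma,S})\le2\exp\big(C\eta^{3/2}\log(1/\eta)\,n-c'\eta n\big)\to0 .\qedhere
\]
\end{proof}

\subsection{Weakening the ground state}

\begin{lemma}\label{lem:energy}
W.h.p., $\kappa_1^{-1}\sum_{U\cap A=\emptyset}g_U\sigma^*_U\ge\rho/2$ for all $A$ with $|A|\le m$.
\end{lemma}
\begin{proof}
Let $k_-(\sigma)$ count the minus spins, and put $\bar k=N\Prob(\sqrt VZ>\bar h)$. For large $h_0$ we have $\bar k\ge0.9Nv\eps/h$. As in \eqref{eq:mean},
\[
\E\sum_{\sigma\text{ loc.\ max.}}e^{-k_-(\sigma)}\le\E\Big(1-(1-e^{-1})\frac{\bar k}N+\int_0^{|\zeta|}\pi\Big)^N\le Ce^{Cn-0.6\bar k}.
\]
Since $n/\bar k=O(h\eps)$ is small, $k_-(\sigma^*)\ge\bar k/2$ w.h.p.

Let $Q(\sigma)=\kappa_1^{-1}\sum_Ug_U\sigma_U$. Comparing the energy of $\sigma^*$ with that of $(1,\dots,1)$ gives
\[
Q(\sigma^*)\ge Q(1,\dots,1)+\bar h\bar k/\kappa_1\ge Q(1,\dots,1)+0.9\rho .
\]
The variance of $Q(1,\dots,1)$ is bounded. Finally, $\sum_{U\cap A\ne\emptyset}g_U\sigma_U$ has variance at most $m\kappa_1$. By a union bound over at most $4^N$ pairs $(\sigma,A)$, w.h.p.\ all these sums are at most $2\sqrt{Nm\kappa_1}\le C\eta^{3/4}\rho\,\kappa_1$.
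\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:count}]
Put $M=e^{\eta n/10}$, $r=\sqrt{C_1n}$ and $r'=\eta^{-3/2}\rho$. For $|A|\le m$, let $B_{\sigma,A}$ be the event on which
\[
\sigma^*=\sigma,\qquad\{i:x_i(\sigma)\le w\}=A,\qquad\cN\le M,
\]
and on which the conclusions of Lemma \ref{lem:energy}, and of Lemma \ref{lem:loc} for both $r$ and $r'$, hold. By Proposition \ref{prop:soft}, $\Prob(\cN\le M)\le\sum\Prob(B_{\sigma,A})+o(1)$. Let
\[
L_{\sigma,A}=\frac w{3\kappa_1}\sum_{U\cap A=\emptyset}g_U\sigma_U .
\]
On $B_{\sigma,A}$ we have $L_{\sigma,A}-\frac12\Var L_{\sigma,A}\ge\eta n/6-C\eta^2n\ge\eta n/7$. For every configuration $\tau$, the translation $T_{\sigma,A}$ changes $x_i(\tau)$ by at most $w/3$, and does not change it at all if $i\in A$.

Fix $g\in B_{\sigma,A}$. We count the pairs $(\tau,A')$ such that $T_{\sigma,A}\,g=T_{\tau,A'}\,g'$ for some $g'\in B_{\tau,A'}$.

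First consider two such pairs $(\tau_1,A')$ and $(\tau_2,A')$ with the same set, and with disorders $g_1,g_2$. For $i\in A'$, the cost $x_i(\tau_2)$ is the same under $g_1$ as under $g_2$, so it is positive. For $i\notin A'$ it exceeds $w$ under $g_2$, so it exceeds $w/3$ under $g_1$. Thus $\tau_2$ is a local maximum under $g_1$. It follows that each $A'$ occurs in at most $M$ pairs.

Next we count the sets $A'$. Under $g$, the configuration $\tau$ is a $w$-maximum with $x_i(\tau)\le2w$ on $A'$. Write $x_i>0$ for the costs of $\sigma$ under $g$. Lemma \ref{lem:loc}(b) gives $x(A')\le4r^3\le Cmr'$. Lemma \ref{lem:loc}(a) gives $\sum_ie^{-x_i/r'}\le4r'^2$. So the number of sets $A'$ is at most
\[
e^{Cm}\sum_{k\le m}\frac{(4r'^2)^k}{k!}\le\Big(\frac{Cr'^2}m\Big)^m\le\exp\big(C\eta^{3/2}\log(1/\eta)\,n\big).
\]
By Lemma \ref{lem:CM},
\[
\sum_{\sigma,A}\Prob(B_{\sigma,A})\le\exp\Big(n\Big(\frac\eta{10}+C\eta^{3/2}\log\frac1\eta-\frac\eta7\Big)\Big),
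\]
which tends to zero if $\eta$ is small.
\end{proof}

\section{The critical window}\label{sec:window}

Now let $\rho\to\lambda\in(0,\infty)$, with any $s_N\ge0$. Define a finite measure on pairs $(\sigma,H)$ by
\[
\mathsf M_N(\cdot)=\sum_\sigma\Prob\big(\sigma\text{ is a local maximum},\ (\sigma,H)\in\cdot\,\big).
\]
We label the spins in increasing order of $x_i(\sigma)$.

\begin{lemma}\label{lem:palm}
The total mass of $\mathsf M_N$ tends to $e^{2\lambda^2}$. Under the normalized measure, for every $K$, the array $(c_\sigma(S))_{S\subset[K]}$ converges in law to its counterpart under $P_\lambda$.
\end{lemma}
\begin{proof}
Here $h^2/v\le\log N+O(1)$. Hence $\bar h/V\to0$, and $N\pi(y)\to2\lambda$ locally uniformly. The integrand in \eqref{eq:mean} tends to $e^{2\lambda\zeta}$ and is at most $e^{4\rho|\zeta|+C\vartheta\zeta^2}$. This gives the mass.

Under the normalized measure and given $\zeta$, the unordered $x_i$ are i.i.d., with density proportional to $\pi(y-\zeta)$ on $y>0$. As $\zeta$ is tight, the smallest of them converge to a Poisson process of intensity $2\lambda$.

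Now condition on $\sigma$ and all the $x_l$. Let $W$ be one of the variables $\gamma_{ij}$, $\mathcal R(S)$ of \eqref{eq:quad} with indices in $[K]$. Its covariance with $x_l$ is $O(1)$ for $l\le K$ and $O(1/N)$ otherwise. The inverse covariance matrix of $(x_l)$ has entries $V^{-1}(\delta_{ll'}-\kappa_2/(V+N\kappa_2))$. So the regression coefficients of $W$ on the variables $x_l-\bar h\sigma_l$ are $O(1/V)$ for $l\le K$ and $O(1/(NV))$ otherwise. The conditional mean of $W$ is therefore $O((\bar h+\sqrt V)/V)=o(1)$ in probability, and conditioning changes covariances by $O(1/V)$. By \eqref{eq:kappa} and \eqref{eq:RG}, the $\gamma_{ij}$ become independent standard Gaussians and $\mathcal R(S)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Write $Y_S=Y_{S,S}=-\sum_{i\in S}x_i(\sigma^S)$. If $S\neq\emptyset$ and $\sigma^S$ is a local maximum, then $Y_S<0$. Apply Lemma \ref{lem:master} with $r=\sqrt k$, once with $W=2(c_\sigma(S)-x(S))$ and once with $W=2(Y_S-x(S))$. For $X\ge2L>0$ this gives
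\begin{equation}\label{eq:trunc}
\mathsf M_N\big(\exists S:\ x(S)\ge X,\ \min(c_\sigma(S),Y_S)\le L\big)\le Ce^{Cn}\sum_{k\ge1}e^{-(X-2L)/\sqrt k-3k}.
\end{equation}
The right side tends to zero as $X\to\infty$. A set $S\not\subset[K]$ has $x(S)\ge x_{K+1}$. Hence for fixed $L$ and large $K$, outside an event of arbitrarily small measure, all $S$ with $c_\sigma(S)\le L$ or $Y_S\le L$ lie in $[K]$.

The same holds under $P_\lambda$, where $Y_S=x(S)-4G(S)$. Indeed, for $\theta\in\{2,4\}$,
\[
E_\lambda\sum_{|S|=k}e^{-(x(S)-\theta G(S))/\sqrt k}\le\frac{(2\lambda\sqrt k)^ke^{4k}}{k!},
\]
which decays faster than exponentially in $k$.

So, up to an event of small measure, all local maxima have $S\subset[K]$, and these sets cost at most some $L$. Adding to them a spin outside $[K']$, for $K'$ large enough, raises the cost above $L$. Therefore $\cN$, and whether $\sigma$ is the unique ground state, are determined up to a small error by $(c_\sigma(S))_{S\subset[K']}$. There are no ties under $P_\lambda$, so Lemma \ref{lem:palm} extends to joint convergence with these two quantities.

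The restriction of $\mathsf M_N$ to $\{\sigma=\sigma^*\}$ is the law of $(\sigma^*,H)$. Its mass gives $1=e^{2\lambda^2}P_\lambda(c\text{ is stable})$, which is (1). Its convergence is (2).

Next, $\E[\cN;\cN>M]=\mathsf M_N(\cN>M)\to e^{2\lambda^2}P_\lambda(\cN_\infty>M)$. So $\cN$ is uniformly integrable, and the mean of the limit is $e^{2\lambda^2}$. In particular $P_\lambda^*(\cN_\infty=1)<1$.

Under $P_\lambda$ the event $x_1>t$ has probability $e^{-2\lambda t}$. Conditionally on it, $c(S)-t|S|$ again has law $P_\lambda$. Hence $c(S)>t|S|$ for all $S\ne\emptyset$ with probability $e^{-2\lambda t}e^{-2\lambda^2}$, which gives the exponential law. Finally, only finitely many $S$ have $Y_S<0$. The same shift with $t$ large shows that with positive probability none does. On that event $c$ is stable and $\cN_\infty=1$.
\end{proof}

\section{The freezing argument}\label{sec:free}

Define the \emph{deficit}
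\[
D_N=N\E f_\beta(h+\sqrt vZ)-F_N,
\]
and put $b=\beta/\sqrt N$, so that $b\rho=\beta\eps$ and $\sqrt N\cdot N\eps^3=\rho^3$. By Lemma \ref{lem:dens},
\begin{equation}\label{eq:fb}
0\le N^{3/2}\E(f_\beta-f_\infty)(h+\sqrt vZ)\le C(\rho b^{-2}+\vartheta b^{-3}).
\end{equation}

\subsection{Universality of the deficit in the window}

\begin{proposition}\label{prop:univ}
If $\rho\to\lambda\in(0,\infty)$ and $b\to b_0\in(0,\infty]$, then $\sqrt ND_N$ converges. The limit $\cD(\lambda,b_0)$ is finite and does not depend on $\xi$, $(h_N)$ or $(s_N)$.
\end{proposition}
\begin{proof}
The Gibbs weight of $(\sigma^*)^S$ is proportional to $e^{-2bc_{\sigma^*}(S)}$, and the normalizing sum is at least $1$. Apply Lemma \ref{lem:master} with $r=\max(\sqrt k,1/b)$ and $W=2(c_\sigma(S)-x(S))$. Since $c_{\sigma^*}\ge0$, we get
\begin{equation}\label{eq:gibbs}
\E\sum_{|S|=k,\ x(S)\ge X}e^{-2bc_{\sigma^*}(S)}\le C\exp\big(C(n+\rho/b+\vartheta/b^2)-3k-X/r\big).
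\end{equation}
Suppose first that $b_0<\infty$. Let $d$ be the Hamming distance between two Gibbs samples. By \eqref{eq:gibbs} and Theorem \ref{thm:window}, which we proved for any $s_N$, the moment $\E\langle d^3\rangle$ is bounded and $\E\langle d^2\rangle$ has a universal limit $\chi(\lambda,b_0)$.

Interpolate linearly in $t\in[0,1]$ from the covariance $NvR$, for which the spins are independent, to that of our model. Gaussian integration by parts, with $R=1-2d/N$, gives
\[
\sqrt ND_N=\frac{bN^2}2\int_0^1\E\big\langle\xi(R)-\xi(1)+\xi'(1)(1-R)\big\rangle_t\,dt=b\int_0^1\E\big\langle d^2+O(d^3/N)\big\rangle_t\,dt .
\]
After division by $\sqrt t$, the interpolating Hamiltonian belongs to the class of Section \ref{sec:gauss}. Its parameters are $v/t$, $h/\sqrt t$, $\rho\sqrt t$, $b\sqrt t$ and $t\vartheta$. The quantity $n+\rho/b+\vartheta/b^2$ in \eqref{eq:gibbs} is thus bounded uniformly in $t$. By dominated convergence, $\sqrt ND_N\to b_0\int_0^1\chi(\lambda\sqrt t,b_0\sqrt t)\,dt$.

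For $b\ge1$, \eqref{eq:gibbs} and Jensen's inequality give $0\le\sqrt N(F_N-\E\max H)\le C(1+n)/b$. Together with \eqref{eq:fb}, this shows that $\sqrt ND_N$ converges as $b\to\infty$, uniformly in $N$. The case $b_0=\infty$ follows.
\end{proof}

\subsection{The window at large intensity}
Duhamel's formula for the Parisi PDE turns the functional in \eqref{eq:parisi} into
\begin{equation}\label{eq:duh}
\E f_\beta(h+\sqrt vZ)-\cP(\mu)=\frac1{2\beta}\int_0^{\beta^2v}\mu(t)\Big(\E(1-u_x^2)\big(t,\beta h+\sqrt{\beta^2v-t}\,Z\big)-(1-q(t))\Big)dt .
\end{equation}
This identity does not use the normalization $\xi''(1)=1$, and it also holds for random $h$. Let $\fp_-(a)=\fp(a)$ for $a<\infty$, and $\fp_-(\infty)=\liminf_{a\to\infty}\fp(a)$.

\begin{proposition}\label{prop:freeze}
For $a\in(0,\infty]$, the upper limit of $\lambda^{-3}\cD(\lambda,a/\lambda)$ as $\lambda\to\infty$ through the integers is less than $\infty$ and at most $\fp_-(a)$.
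\end{proposition}
\begin{proof}
Put $b=a/\lambda$. For $y\in\R^m$ and independent standard Gaussians $g_{ij}$, let
\[
\Delta(y)=\sum_{i\le m}\E f_b(y_i+\sqrt mZ)-\frac1b\E\log\sum_\sigma\exp b\Big(\sum_{i<j}g_{ij}\sigma_i\sigma_j+\sum_iy_i\sigma_i\Big),
\]
with a maximum in the last term if $b=\infty$. Jensen's inequality gives $\Delta(y)\le m^{3/2}$.

By Proposition \ref{prop:univ} we may compute $\cD$ in the SK model with $h=0$ and $1+s=N/(2\pi\lambda^2)$. So for $N=N(\lambda)$ large enough, $\cD(\lambda,b)\le\E\Delta(y)+1$, where $y\in\R^N$ has i.i.d.\ coordinates with density at most $(\lambda+1)/N$.

\emph{Freezing one spin.} Restrict the sum to $\sigma_m=\operatorname{sgn}y_m$. Each of the other fields then receives an independent standard Gaussian increment, and
\begin{equation}\label{eq:step}
\Delta(y)\le\E\Delta\big((y_i+Z_i)_{i<m}\big)+e_m(y_m),\qquad e_m(z)=\E f_b(z+\sqrt mZ)-|z| .
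\end{equation}
Since $0\le f_b(z)-|z|\le b^{-1}e^{-2b|z|}$, we have
\begin{equation}\label{eq:em}
e_m(z)\le\sqrt m\,e^{-z^2/2m}+b^{-1}\big(e^{-b|z|}+e^{-z^2/8m}\big).
\end{equation}

\emph{Iteration.} Fix $K\ge1$. Apply \eqref{eq:step} repeatedly, each time to the spin with the largest $|y_i|$. Stop when at most $K\lambda^2$ spins remain and all their fields lie in $[-K\lambda,K\lambda]$.

Let the frozen fields also keep receiving independent increments. Then at each fixed time, the remaining fields form a subset of $N$ i.i.d.\ points with density at most $(\lambda+1)/N$. When $m$ spins remain, the probability that all their fields lie within $m/(32\lambda)$ of zero is therefore at most $(m/8)^m/m!\le2^{-m}$. By \eqref{eq:em}, the steps with $m>K\lambda^2$ have total expected error at most
\[
C\sum_{m>K\lambda^2}(\sqrt m+\lambda)e^{-cm/\lambda^2}\le C\lambda^3e^{-c'K}.
\]
Here the constants depend on $a$. There are at most $K\lambda^2$ further steps. Each freezes a field larger than $K\lambda$ in absolute value, and so has error at most $C\lambda\sqrt Ke^{-cK}$. If $y^\circ$ is the final vector of fields, we obtain
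\begin{equation}\label{eq:final}
\cD(\lambda,b)\le1+\E\Delta(y^\circ)+C\lambda^3e^{-cK},\qquad\Delta(y^\circ)\le K^{3/2}\lambda^3 .
\end{equation}
This already shows that the upper limit is less than $\infty$.

\emph{The remaining system.} The stopping time takes at most $K\lambda^2+1$ values. We use Chernoff's bound at each of these times, and then the Borel--Cantelli lemma for intervals with rational endpoints. It follows that almost surely every weak limit point $\nu$ of the measures $\lambda^{-2}\sum_i\delta_{y_i^\circ/\lambda}$ on $[-K,K]$ has density at most $1$. Let $K'$ be the mass of $\nu$. If $K'=0$, then $\limsup\lambda^{-3}\Delta(y^\circ)\le0$ along the corresponding subsequence.

Suppose $K'>0$ and $a<\infty$. After dividing the energy by $\lambda$, the remaining system is asymptotically the model $K't^2/2$ at inverse temperature $a$, with field distribution $\nu/K'$. The free energy is $1$-Lipschitz in the fields for the $\ell^1$ norm, so we may replace them by an i.i.d.\ sample and apply the Parisi formula. In \eqref{eq:duh} we then have $1-q(t)=t/(a^2K')$, and the spatial argument of $u_x$ has density at most $1/(aK')$. Hence, along the subsequence,
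\[
\lim\frac{\Delta(y^\circ)}{\lambda^3}\le K'\sup_\mu\frac1{2a}\int\mu(t)\Big(\frac1{aK'}\int(1-u_x^2)\,dx-\frac t{a^2K'}\Big)dt\le\fp(a).
\]
For $a=\infty$, the value of $\Delta(y^\circ)$ exceeds its value at $b=a'/\lambda$ by at most $K\lambda^3(\log2)/a'$, for any finite $a'$. This gives the bound $\fp_-(\infty)$. To finish, apply Fatou's lemma in \eqref{eq:final} and let $K\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}
Now $s=0$. Configurations with $\sum_i\sigma_i\ge N/2$ have non-negative overlaps with one another, and $\xi$ is convex on $[0,1]$. Every other configuration has energy at most $H(1,\dots,1)-hN/2+2\max|H'|$. Moreover $\max|H'|$ has Gaussian tails beyond $CN$. So for large $h$ and $\beta\ge1$, discarding these configurations changes $F_N$ by $O(e^{-cN})$. The two interpolation bounds recalled in Section 2 therefore hold for every model, up to this negligible error.

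\emph{Upper bound on the deficit.} Fix an integer $\lambda$. Since $n\to\infty$, we can split the spins into blocks whose sizes $N_j$ differ by at most one and satisfy $N_j\eps^2\to\lambda^2$. By Proposition \ref{prop:univ}, $D_{N_j}=N_j\eps^3(\lambda^{-3}\cD(\lambda,a/\lambda)+o(1))$. Superadditivity of the free energy and Proposition \ref{prop:freeze} show that $\limsup D_N/(N\eps^3)$ is less than $\infty$ and at most $\fp_-(a)$.

\emph{Lower bound on the deficit.} Let $a<\infty$ and fix $\mu$. In \eqref{eq:duh} we have $\beta^2(1-q(t))\to t$. Since $h/\beta\to0$, the density of $\beta h+\sqrt{\beta^2v-t}\,Z$, multiplied by $\beta^2$, tends to $a$ locally uniformly. Guerra's bound and Fatou's lemma give $\liminf D_N/(N\eps^3)\ge\fp(a)$. This proves \eqref{eq:F1} and the finiteness of $\fp(a)$. For $\mu=\one_{[0,2a]}$ we have $u_x=\tanh x$ on $[0,2a]$, and this choice gives $\fp(a)\ge1/a$.

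For $a=\infty$, compare with the inverse temperature $a'/\eps$, where $1\le a'<\infty$. As $F_N$ is non-increasing in $\beta$, \eqref{eq:fb} gives
\[
\liminf D_N/(N\eps^3)\ge\fp(a')-C/a'^2\ge1/a'-C/a'^2 .
\]
Together with the upper bound, this shows that $\fp(\infty)$ exists in $(0,\infty)$ and that \eqref{eq:F1} holds.

\emph{Proof of \eqref{eq:F2}.} Keep $(\beta_N,h_N)$, and choose sizes $N'\ge N$ so large that $F_{N'}/N'=\cP(\beta,h)+o(\eps^3)$. Apply \eqref{eq:F1} to both $N$ and $N'$.

\emph{Proof of \eqref{eq:F3}.} At $\beta=\infty$ we have $\cP_{RS}=\E|h+\sqrt vZ|$, by the bound below with $\beta\to\infty$. So let $\beta<\infty$. For $0<y\le v$ and $|x|\le h/2$, we have $\varphi_y(h-x)\le\varphi_v(h-x)\le\eps e^{h|x|/v}$. Hence
\begin{equation}\label{eq:sech}
\sup_{0\le y\le v}\E\sech^2\beta(h+\sqrt yZ)\le(2+o(1))\eps/\beta .
\end{equation}
Also $1-q(t)\ge t/\beta^2$, because $\xi''\le1$ on $[0,1]$. So for $\mu=\one_{[0,t_0]}$ the right side of \eqref{eq:duh} is at most $(1+o(1))\eps^2/\beta=(1/a+o(1))\eps^3$, uniformly in $t_0$. This value is attained asymptotically at $t_0=2a$ if $a<\infty$, and at $t_0=0$ if $a=\infty$. Combining this with \eqref{eq:F1} proves \eqref{eq:F3}.

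\emph{The AT line.} Let $a<\infty$. By \eqref{eq:sech}, every $q$ in the definition of $\alpha$ satisfies $1-q=O(\eps^2)$. Therefore $\alpha\to a\int\sech^4=4a/3$. If $a<3/4$, the theorem of Jagannath and Tobasco gives $\cP=\cP_{RS}$ for large $N$, so $\fp(a)=1/a$. As a supremum of continuous functions, $\fp$ is lower semicontinuous, so the equality extends to $a=3/4$.

Finally, let $a>3/4$ and take $\mu=\one_{[0,2a]}+\theta\one_{(2a,2a+\delta]}$. The interval $[0,2a]$ contributes $1/a$ to the functional defining $\fp$. As $\theta\to0$, the function $u_x(2a+t,\cdot)$ tends to the heat evolution $z(t,\cdot)$ of $\tanh$. The function $a\int(1-z^2)\,dx-2a-t$ vanishes at $t=0$. Its derivative there is $a\int z_x^2\,dx-1=4a/3-1>0$. By Fatou's lemma, the second interval contributes a positive amount when $\delta$, and then $\theta$, are small. Hence $\fp(a)>1/a$. \qed

\begin{remark}\label{rem:fail}
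By \eqref{eq:cost}, $\Var c_\sigma(S)\le\kappa_1|S|$. Gaussian comparison with independent spins then gives $F_N\le N\E f_\beta(h+\sqrt{\kappa_1/N}\,Z)$. Suppose that $n\to n_0\in(0,\infty)$ and $\beta\eps\to a\in(0,\infty]$. Since $\kappa_1/N=v-1/N+O(N^{-2})$, we get $D_N\ge(1+o(1))\eps=(1/n_0+o(1))N\eps^3$. This is incompatible with \eqref{eq:F1} when $n_0<1/\fp(a)$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ADLO} L. Addario-Berry, L. Devroye, G. Lugosi and R. I. Oliveira. Local optima of the Sherrington--Kirkpatrick Hamiltonian. \emph{J. Math. Phys.} 60 (2019).
\bibitem{AT} J. R. L. de Almeida and D. J. Thouless. Stability of the Sherrington--Kirkpatrick solution of a spin glass model. \emph{J. Phys. A} 11 (1978).
\bibitem{AL} P. M. Aronow and P. Lopatto. Quantitative Parisi formulas and fluctuations in the Sherrington--Kirkpatrick model. arXiv:2609.09103.
\bibitem{BER} A. S. Bandeira, A. El Alaoui and A. R\"odder. Mixing of Glauber dynamics on high overlap Gibbs measures. arXiv:2607.06813.
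\bibitem{BCNS} D. Belius, J. \v Cern\'y, S. Nakajima and M. A. Schmidt. Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. \emph{J. Stat. Phys.} 186 (2022).
\bibitem{BS} B. Bollob\'as and A. D. Scott. Discrepancy in graphs and hypergraphs. In \emph{More Sets, Graphs and Numbers}, Springer, 2006.
\bibitem{BM} A. J. Bray and M. A. Moore. Metastable states in spin glasses. \emph{J. Phys. C} 13 (1980).
\bibitem{CRT} A. Crisanti, T. Rizzo and T. Temesv\'ari. On the Parisi--Toulouse hypothesis for the spin glass phase in mean-field theory. \emph{Eur. Phys. J. B} 33 (2003).
\bibitem{Dean} D. S. Dean. On the metastable states of the zero-temperature SK model. \emph{J. Phys. A} 27 (1994).
\bibitem{FLD} Y. V. Fyodorov and P. Le Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. \emph{J. Stat. Phys.} 154 (2014).
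\bibitem{Gue} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233 (2003).
\bibitem{GT} F. Guerra and F. L. Toninelli. The thermodynamic limit in mean field spin glass models. \emph{Comm. Math. Phys.} 230 (2002).
\bibitem{JT} A. Jagannath and I. Tobasco. Some properties of the phase diagram for mixed $p$-spin glasses. \emph{Probab. Theory Related Fields} 167 (2017), 615--672.
\bibitem{Lop1} P. Lopatto. Replica symmetry up to the de Almeida--Thouless line in the Sherrington--Kirkpatrick model. arXiv:2604.11921.
\bibitem{Lop2} P. Lopatto. Parisi measure of the Sherrington--Kirkpatrick model with external field. arXiv:2610.00127.
\bibitem{MS} J.-C. Mourrat and A. Schertzer. On the local nature of the de Almeida--Thouless line for mixed $p$-spin glasses. arXiv:2602.04383.
\bibitem{PP} R. G. Palmer and C. M. Pond. Internal field distributions in model spin glasses. \emph{J. Phys. F} 9 (1979).
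\bibitem{Pan} D. Panchenko. The Parisi formula for mixed $p$-spin models. \emph{Ann. Probab.} 42 (2014).
\bibitem{Pankov} S. Pankov. Low temperature solution of the Sherrington--Kirkpatrick model. arXiv:cond-mat/0512253.
\bibitem{TalPF} M. Talagrand. The Parisi formula. \emph{Ann. of Math.} 163 (2006).
\bibitem{TalBook} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume II}. Springer, 2011.
\bibitem{TAP} D. J. Thouless, P. W. Anderson and R. G. Palmer. Solution of `Solvable model of a spin glass'. \emph{Philos. Mag.} 35 (1977).
\bibitem{Ton} F. L. Toninelli. About the Almeida--Thouless transition line in the Sherrington--Kirkpatrick mean-field spin glass model. \emph{Europhys. Lett.} 60 (2002).
\end{thebibliography}
\end{document}
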